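\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of the stochastic Wedin theorem]{A short proof of the stochastic Wedin theorem for Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of K.~Wang's theorem on the singular subspaces of a rank-$r$ matrix under Gaussian noise, valid in every unitarily invariant norm. Reflections that fix the signal turn the $N\times n$ noise into a band matrix, which lies within $O(\sqrt{r+\log(N+n)})$ of its mean. Adding this mean to the signal does not mix the signal directions, and it at most halves the gaps. The classical $\sin\Theta$ argument then applies. No resolvent, local law or contour integral is needed. The resulting theorem has fewer hypotheses and a better dependence on the dimension of the subspace, and it also leads to $\ell_{2,\infty}$ bounds.
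\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Spectral methods estimate the singular subspaces of a signal from a noisy copy of it, and their analysis rests on perturbation bounds. The classical bounds are designed for the worst case. Much more is true when the signal has low rank and the noise is random. This paper gives an elementary explanation of the improvement for Gaussian noise.

Let $A$ be a deterministic real $N\times n$ matrix of rank $r\ge1$, and let
\[
\wt A=A+E
\]
for a noise matrix $E$. Write $A=\sum_{i=1}^r\sigma_iu_iv_i^\T$ for the singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_r>0$, and put $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$. The singular values and vectors of $\wt A$ are $\wt\sigma_i,\wt u_i,\wt v_i$. The gaps are $\delta_i=\sigma_i-\sigma_{i+1}$, where $\sigma_{r+1}=0$ and $\delta_0=\infty$. For $k\le s$ let $U_{k,s}=(u_k,\dots,u_s)$ and $U_k=U_{1,k}$, and use the same convention for $V,\wt U,\wt V$.

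The theorem of Davis--Kahan and Wedin \cite{DK,Wedin} gives
\[
\|\sin\angle(U_k,\wt U_k)\|\le 2\|E\|/\delta_k .
\]
If $E$ has independent standard Gaussian entries, then $\|E\|$ has order $\sqrt N+\sqrt n$, and the bound is empty for gaps below this size. Following work with O'Rourke and Vu \cite{OVW18,OVW24}, Wang \cite{Wang} showed that $\|E\|$ need only be compared with $\sigma_k$. The gap is compared with a quantity that is polynomial in $r$ and $\log(N+n)$. The main theorem of \cite{Wang}, restated as Theorem~\ref{thm:wang} below, covers all unitarily invariant norms and all isolated groups of large singular values. Its proof combines an isotropic local law, a net in the complex plane, and a location theorem for the perturbed singular values based on Rouch\'e's theorem.

We prove a stronger statement by applying the classical argument to a different pair of matrices. After a random change of coordinates that fixes every $u_i$ and $v_i$, the matrix $\wt A$ is a \emph{small} perturbation of an explicit deterministic matrix.

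\medskip
\noindent\textbf{Organization:} Section~\ref{sec:main} states the results and derives Wang's theorem from them. Sections~\ref{sec:related} and~\ref{sec:dis} discuss earlier work and the scope of the method. Section~\ref{sec:tools} states three lemmas and outlines the argument. The main proof is in Sections~\ref{sec:proofmain} and~\ref{sec:prooflemmas}. Section~\ref{sec:further} proves the two supplementary theorems.

\medskip
\noindent\textbf{Notation:} We identify a matrix with orthonormal columns with its column space. The orthogonal projection onto a subspace $H$ is $P_H$. For subspaces of equal dimension, $\sin\angle(H,H')$ is the diagonal matrix of the sines of the principal angles. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. The symbol $\tn{\cdot}$ denotes a unitarily invariant norm with $\tn{e_1e_1^\T}=1$, applied to matrices of any size by padding with zeros. Thus $\tn{I_p}\le p$ and $\tn{I_0}=0$. The law of the length of a standard Gaussian vector in $\R^p$ is $\chi_p$.

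\section{Perturbation bounds}\label{sec:main}

\subsection{The stochastic $\sin\Theta$ theorem}

We begin with a version for the leading subspaces that suppresses constants.

\begin{theorem}[Asymptotic form]\label{thm:simple}
Fix $K>0$, and let $E$ have independent $\mathcal N(0,\tau^2)$ entries. Let $1\le k\le r$ and $k_0=\min\{k,r-k\}$. Suppose that $\delta_k\ge C\tau\sqrt{r+\log(N+n)}$ for a large enough constant $C=C(K)$. Then, with probability at least $1-2(N+n)^{-K}$,
\[
\tn{\sin\angle(U_k,\wt U_k)}\lesssim
\tn{I_{k_0}}\frac{\tau\sqrt{r+\log(N+n)}}{\delta_k}
+\frac{\tn{P_{U^\perp}EP_{\wt V_k}}+\tn{P_{V^\perp}E^\T P_{\wt U_k}}}{\sigma_k}.
\]
The implied constant depends only on $K$. The same bound holds for $V_k,\wt V_k$.
\end{theorem}

This contains \cite[Theorem 2.1]{Wang}, since $\tn{I_{k_0}}\le\sqrt{kk_0}$ and $\|I_{k_0}\|=\mathbf 1_{\{k\ne r\}}$.

From now on the entries of $E$ are independent standard Gaussians. Given $K>0$, set
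\begin{equation}\label{eq:rho}
L=\sqrt N+\sqrt n,\qquad
\rho=6\sqrt2\,\sqrt{2(\log 9)r+(K+1)\log(N+n)} .
\end{equation}
For $1\le k\le s\le r$, set
\[
m=s-k+1,\qquad m_0=\min\{m,r-m\},\qquad \delta=\min\{\delta_{k-1},\delta_s\}.
\]
Let $J=\{1,\dots,r\}\setminus\{k,\dots,s\}$, and let $U_J,V_J$ consist of the singular vectors with indices in $J$. Our main result is the following.

\begin{theorem}[Non-asymptotic form]\label{thm:main}
With probability at least $1-2(N+n)^{-K}$, the following holds for all $1\le k\le s\le r$ with $\sigma_s\ge2(L+\rho)$ and $\delta>0$, and for all norms $\tn{\cdot}$:
\begin{align}
\tn{\sin\angle(U_{k,s},\wt U_{k,s})}
&\le 5\,\tn{I_{m_0}}\frac{\rho}{\delta}
+2\,\frac{\tn{P_{U^\perp}EP_{\wt V_{k,s}}}}{\sigma_s},\label{eq:mainU}\\
\tn{\sin\angle(V_{k,s},\wt V_{k,s})}
&\le 5\,\tn{I_{m_0}}\frac{\rho}{\delta}
+2\,\frac{\tn{P_{V^\perp}E^\T P_{\wt U_{k,s}}}}{\sigma_s}.\label{eq:mainV}
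\end{align}
\end{theorem}

It implies Wang's theorem with the original constants.

\begin{theorem}[{Wang \cite[Theorem 2.3]{Wang}}]\label{thm:wang}
Let $K>0$ and $b\ge2$, and put
\[
\eta=\frac{11b^2}{(b-1)^2}\sqrt{2(\log9)r+(K+7)\log(N+n)},\qquad
\chi(b)=1+\frac1{4b(b-1)}.
\]
Suppose that $L^2\ge32(K+7)\log(N+n)+64(\log9)r$. Let $1\le k\le s\le r_0\le r$ satisfy $\sigma_{r_0}\ge2bL+80b\eta r$ and $\min\{\delta_{r_0},\delta\}\ge75\chi(b)\eta r$. Then, with probability at least $1-20(N+n)^{-K}$,
\begin{align*}
\tn{\sin\angle(U_{k,s},\wt U_{k,s})}
&\le6\sqrt2\,\frac{(b+1)^2}{(b-1)^2}\,\frac{\eta\sqrt{m_0m}}{\delta}
+2\,\frac{\tn{P_{U^\perp}EP_{\wt V_{k,s}}\oplus P_{V^\perp}E^\T P_{\wt U_{k,s}}}}{\sigma_s},\\
\|\sin\angle(U_{k,s},\wt U_{k,s})\|
&\le3\sqrt2\,\frac{(b+1)^2}{(b-1)^2}\,\mathbf 1_{\{m\ne r\}}\frac{\eta\sqrt m}{\delta}
+2\,\frac{\|E\|}{\sigma_s}.
\end{align*}
The same bounds hold for $V_{k,s},\wt V_{k,s}$.
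\end{theorem}

\begin{proof}[Derivation from Theorem~\ref{thm:main}]
We have $\rho\le6\sqrt2\,\eta/11$. Hence $5\rho\le3\sqrt2\,\eta$ and $\sigma_s\ge\sigma_{r_0}\ge2(L+\rho)$. The first bound follows from $\tn{I_{m_0}}\le m_0\le\sqrt{m_0m}$ and $\max\{\tn{B},\tn{B'}\}\le\tn{B\oplus B'}$. The second follows from $\|I_{m_0}\|=\mathbf 1_{\{m\ne r\}}$.
\end{proof}

\subsection{Linear forms and the $\ell_{2,\infty}$ norm}

The same proof, supplemented by rotation invariance, controls the error in fixed directions.

\begin{theorem}\label{thm:entry}
Fix a set $\mathcal X$ of at most $N$ unit vectors in $\R^N$. With probability at least $1-2(N+n)^{-K}$, for all $k,s$ as in Theorem~\ref{thm:main}, all $x\in\mathcal X$ and all unit vectors $y=(y_k,\dots,y_s)^\T$,
\begin{equation}\label{eq:bilinear}
\bigl|x^\T(\wt U_{k,s}-P_{U_{k,s}}\wt U_{k,s})y\bigr|
\le5\rho\left(\frac{\|x^\T U_J\|}{\delta}+\sum_{i=k}^s\frac{|y_i|}{\sigma_i}\right).
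\end{equation}
In particular, when $\mathcal X$ is the standard basis,
\begin{equation}\label{eq:twoinf}
\|\wt U_{k,s}-P_{U_{k,s}}\wt U_{k,s}\|_{2,\infty}
\le5\rho\left(\frac{\|U_J\|_{2,\infty}}{\delta}+\Bigl(\sum_{i=k}^s\sigma_i^{-2}\Bigr)^{1/2}\right).
\end{equation}
Here the terms containing $U_J$ vanish if $J$ is empty.
\end{theorem}

\begin{remark}
This recovers \cite[Theorems 2.10 and 2.11]{Wang}. In those bounds the coefficient of $1/\delta$ is at least $3\sqrt2\,\eta\ge5\rho$. The coefficient of $1/\sigma_i$ is at least $36\sqrt{2r(K+7)\log(N+n)}\ge5\rho$ when $\sigma_i\le n^2$. When $\sigma_i>n^2$ it is at least $16\sqrt{2n}$. That case is derived in \cite{Wang} from $L\le2\sqrt n$, so it presupposes $N\le n$. The hypotheses of Theorem~\ref{thm:wang} then give $5\rho\le\frac{15}2L\le15\sqrt n$.
\end{remark}

\section{Related work}\label{sec:related}

\subsubsection*{Stochastic $\sin\Theta$ theorems}
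Vu \cite{Vu} and O'Rourke, Vu and Wang \cite{OVW18} improved the classical bound for low-rank signals. The estimate in \cite{OVW18} contains an extra term $\|E\|^2/(\sigma_1\delta_1)$. For Gaussian noise this term was removed in \cite{OVW24} by means of an isotropic local law, and \cite{Wang} refines that argument. These two papers are the closest to ours. We take from them the splitting of the error into a part inside $U$ and a part in $U^\perp$, and the easy estimate of the second part.

Liu, Wang and Wang \cite{LWW} extend the local law method to heterogeneous noise. Tran and Vu \cite{TV24,TV25} treat general noise by contour integration; the bound in \cite{TV25} assumes a gap of at least $4\|E\|$. Lai and Mangoubi \cite{LM} bound the expected Frobenius error using a matrix diffusion.

\subsubsection*{Band models}
The tridiagonal and bidiagonal forms of Gaussian matrices are due to Trotter \cite{Trotter} and Silverstein \cite{Silverstein}; see also Dumitriu and Edelman \cite{DE}. Trotter already compared the tridiagonal form with a deterministic matrix. Bloemendal and Vir\'ag \cite[Section 2]{BV} introduced a $(2r+1)$-diagonal form that leaves a rank-$r$ spike unchanged, and used it to find limit laws at the spectral edge. Lemma~\ref{lem:band} is their construction, carried out on both sides of a rectangular matrix. The use of rotation invariance in Theorem~\ref{thm:entry} is also standard; compare Paul \cite{Paul}.

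\section{Discussion}\label{sec:dis}

What we add to these ideas is Lemma~\ref{lem:mean}, which describes the signal plus the mean of the band form, and its use as the reference matrix in the $\sin\Theta$ argument. We know of no earlier proof along these lines.

Theorem~\ref{thm:main} dispenses with the index $r_0$, the condition on the dimensions, and the lower bound on the gaps in Theorem~\ref{thm:wang}. Its first term is small as soon as $\delta\gg\sqrt{r+\log(N+n)}$ in the operator norm, whereas Theorem~\ref{thm:wang} requires $\delta\gtrsim r\sqrt{r+\log(N+n)}$. It also removes the factor $\sqrt m$ from the operator norm bound, an improvement left open in the supplement of \cite{Wang}.

The method depends on the rotation invariance of $E$. Unlike the resolvent method, it does not offer a route to other noise distributions.

\section{Basic tools and proof overview}\label{sec:tools}

\subsection{Basic tools}

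We use the following textbook facts.
\begin{enumerate}
\item[(F1)] Weyl's inequality: the $i$th singular values of $B$ and $B+B'$ differ by at most $\|B'\|$. Also, $\tn{\cdot}$ is monotone in the singular values, and $\tn{BB'}\le\tn{B}\,\|B'\|$. See \cite[Chapters III and IV]{Bhatia}.
\item[(F2)] If $g$ is a standard Gaussian vector and $f$ is $1$-Lipschitz, then $\E e^{\lambda(f(g)-\E f(g))}\le e^{\lambda^2/2}$ for all real $\lambda$ \cite[Theorem 5.5]{BLM}.
\item[(F3)] The unit sphere of $\R^p$ has a $\frac14$-net of at most $9^p$ points \cite[Corollary 4.2.13]{Vershynin}.
\end{enumerate}

A fixed orthogonal change of bases preserves the law of $E$. We therefore assume that $u_i=e_i$ and $v_i=e_i$ for $i\le r$, so that $A=\sum_{i\le r}\sigma_ie_ie_i^\T$.

\begin{lemma}[Band form]\label{lem:band}
There are orthogonal matrices $O_1,O_2$, depending on $E$ and fixing $e_1,\dots,e_r$, such that $F=O_1^\T EO_2$ has independent entries with
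\begin{equation}\label{eq:band}
F_{ij}\sim
\begin{cases}
\mathcal N(0,1),&|i-j|<r,\\
\chi_{N-i+1},&i-j=r,\\
\chi_{n-j+1},&j-i=r,\\
0,&|i-j|>r.
\end{cases}
\end{equation}
\end{lemma}

Put $T=\E F$, $W=F-T$ and $M=A+T$. Since $O_1^\T AO_2=A$,
\begin{equation}\label{eq:decomp}
O_1^\T\wt AO_2=M+W .
\end{equation}

\begin{lemma}[The fluctuation]\label{lem:fluct}
$\Prob(\|W\|>\rho)\le\frac32(N+n)^{-K}$.
\end{lemma}

The matrix $T$ is supported on $|i-j|=r$, so $M_{ij}=0$ unless $i\equiv j\pmod r$. After sorting rows and columns by residue, $M$ becomes $M_1\oplus\dots\oplus M_r$, where $M_i$ is the submatrix on the indices $i,i+r,i+2r,\dots$. Let $\mu_i=\|M_i\|$ and $\mu_{r+1}=0$.

\begin{lemma}[The mean]\label{lem:mean}
We have $\|T\|\le L$, and the following statements hold.
\begin{enumerate}
\item[(a)] $\mu_1\ge\dots\ge\mu_r$, and $\mu_i\ge\sigma_i$ for each $i$.
\item[(b)] Every singular value of $M_i$ other than the largest is at most $L$.
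\item[(c)] If $\sigma_i\ge2L$, then $\max\{\mu_{i+1},L\}\le\mu_i-\delta_i/2$.
\end{enumerate}
\end{lemma}

\subsection{Proof overview}

Equation \eqref{eq:decomp} splits the noise into a large part $T$ and a small part $W$. The large part moves the $i$th singular vector only within the residue class of $i$, where it stays orthogonal to all the other signal directions. By Lemma~\ref{lem:mean}, it also preserves the order of the large singular values and half of each gap. Only $W$ can mix the signal directions, and the classical argument bounds this effect by a multiple of $\|W\|/\delta$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We work on the event $\|W\|\le\rho$ of Lemma~\ref{lem:fluct}. The rest of the argument is deterministic. Write $\wt D=\operatorname{diag}(\wt\sigma_k,\dots,\wt\sigma_s)$.

\medskip
\noindent\emph{Step 1. Singular values.}
The numbers $\mu_1\ge\dots\ge\mu_r$ are singular values of $M$. By \eqref{eq:decomp}, Weyl's inequality and Lemma~\ref{lem:mean}(a),
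\begin{equation}\label{eq:lower}
\wt\sigma_i\ge\mu_i-\rho\ge\sigma_i-\rho\qquad(1\le i\le r).
\end{equation}
Since $\mu_s\ge\sigma_s>L$, Lemma~\ref{lem:mean}(b) shows that $\mu_1,\dots,\mu_s$ are the $s$ largest singular values of $M$. Hence
\begin{equation}\label{eq:location}
\mu_s-\rho\le\wt\sigma_i\le\mu_k+\rho\qquad(k\le i\le s).
\end{equation}

\medskip
\noindent\emph{Step 2. The other signal directions.}
We claim that
\begin{equation}\label{eq:mixing}
a:=\max\bigl\{\|U_J^\T\wt U_{k,s}\|,\ \|V_J^\T\wt V_{k,s}\|\bigr\}\le5\rho/\delta .
\end{equation}
The argument is that of Davis and Kahan \cite{DK}. Put
\[
\mathcal M=\begin{pmatrix}0&M\\M^\T&0\end{pmatrix},\qquad
\mathcal W=\begin{pmatrix}0&W\\W^\T&0\end{pmatrix},\qquad
X=\begin{pmatrix}O_1^\T\wt U_{k,s}\\O_2^\T\wt V_{k,s}\end{pmatrix}.
\]
Then $(\mathcal M+\mathcal W)X=X\wt D$, $\|X\|=\sqrt2$ and $\|\mathcal W\|\le\rho$. Let $\Pi$ be the projection of $\R^N\oplus\R^n$ that keeps, in each summand, the coordinates congruent modulo $r$ to an element of $J$. It commutes with $\mathcal M$, so $Z=\Pi X$ satisfies
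\begin{equation}\label{eq:sylvester}
(\Pi\mathcal M)Z=Z\wt D-\Pi\mathcal WX .
\end{equation}

The positive eigenvalues of the symmetric matrix $\Pi\mathcal M$ are singular values of blocks $M_j$ with $j\in J$. By Lemma~\ref{lem:mean}, each of them either equals some $\mu_j\ge\mu_{k-1}\ge\mu_k+\delta/2$ with $j<k$, or is at most $\max\{\mu_{s+1},L\}\le\mu_s-\delta/2$. The nonpositive eigenvalues also satisfy the latter bound. Let $\nu$ be the midpoint of $[\mu_s,\mu_k]$ and $h$ its half-length. Every eigenvalue of $\Pi\mathcal M$ is then at distance at least $h+\delta/2$ from $\nu$, while $\|\wt D-\nu I\|\le h+\rho$ by \eqref{eq:location}. Subtracting $\nu Z$ from both sides of \eqref{eq:sylvester} gives
\[
(h+\delta/2)\|Z\|\le\|(\Pi\mathcal M-\nu I)Z\|\le(h+\rho)\|Z\|+\sqrt2\,\rho .
\]
Because $O_1,O_2$ fix $e_1,\dots,e_r$, both matrices in \eqref{eq:mixing} are submatrices of $Z$. So $a\le\|Z\|$, and therefore $(\delta/2-\rho)a\le\sqrt2\,\rho$. As $a\le1$, we get $a\le2(1+\sqrt2)\rho/\delta\le5\rho/\delta$.

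\medskip
\noindent\emph{Step 3. The complement of the signal.}
From $\wt U_{k,s}\wt D=(A+E)\wt V_{k,s}$ and $P_{U^\perp}A=0$ we get $P_{U^\perp}\wt U_{k,s}=P_{U^\perp}E\wt V_{k,s}\wt D^{-1}$. By \eqref{eq:lower}, $\wt\sigma_s\ge\sigma_s/2$ whenever $\sigma_s\ge2\rho$. In that case
\begin{equation}\label{eq:null}
\tn{P_{U^\perp}\wt U_{k,s}}\le2\,\tn{P_{U^\perp}EP_{\wt V_{k,s}}}/\sigma_s .
\end{equation}

Finally, the nonzero sines of the principal angles are the nonzero singular values of
\begin{equation}\label{eq:split}
\wt U_{k,s}-P_{U_{k,s}}\wt U_{k,s}=U_JU_J^\T\wt U_{k,s}+P_{U^\perp}\wt U_{k,s}.
\end{equation}
The first term on the right has rank at most $m_0$ and operator norm at most $5\rho/\delta$. Its norm $\tn{\cdot}$ is thus at most $5\tn{I_{m_0}}\rho/\delta$. Adding \eqref{eq:null} proves \eqref{eq:mainU}. Exchanging left and right singular vectors in Step 3 proves \eqref{eq:mainV}.\qed

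\section{Proofs of the three lemmas}\label{sec:prooflemmas}

\subsection{Proof of Lemma~\ref{lem:band}}
We transform $E$ in steps $l=1,\dots,\min\{N,n\}$ and maintain the following property. Before step $l$ all entries are independent, those with $\min\{i,j\}<l$ have the law \eqref{eq:band}, and the others are standard Gaussian.

At step $l$, let $x$ be the part of column $l$ in rows $l+r,\dots,N$, and let $y$ be the part of row $l$ in columns $l+r,\dots,n$. Apply to these rows the Householder reflection that sends $x$ to $\|x\|e_1$. Apply to these columns the reflection that sends $y$ to $\|y\|e_1$. If $x$ or $y$ is empty, omit the corresponding operation.

In the affected rows and columns, the entries with $\min\{i,j\}<l$ are zero and remain so. In row $l$ and column $l$ only $x$ and $y$ change, and they acquire the laws in \eqref{eq:band}. The block $\{i,j>l\}$ is multiplied on the left and right by orthogonal matrices that depend only on $x$ and $y$. Conditionally on all entries outside it, this block is therefore still standard Gaussian. The property is preserved. Every reflection acts only on coordinates beyond the $r$th, so the products $O_1,O_2$ fix $e_1,\dots,e_r$.\qed

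\subsection{Proof of Lemma~\ref{lem:fluct}}
Cut the row and column indices into consecutive groups of $r$, the last group possibly shorter. Then $W$ is block tridiagonal. It has at most $3\min\{N,n\}\le\frac32(N+n)$ nonzero blocks, and $\|W\|\le3\max_B\|B\|$, where $B$ runs over these blocks.

The entries of $W$ are independent, and (F2) gives $\E e^{\lambda W_{ij}}\le e^{\lambda^2/2}$. For a block $B$ and fixed unit vectors $x,y$, it follows that $\E e^{\lambda x^\T By}\le e^{\lambda^2/2}$. Hence $\Prob(x^\T By>t)\le e^{-t^2/2}$ for $t>0$. If $x$ and $y$ range over $\frac14$-nets, then $\|B\|\le\max x^\T By+\frac12\|B\|$, that is, $\|B\|\le2\max x^\T By$. Taking $t=\rho/6$ and using (F3) and \eqref{eq:rho}, we obtain
\[
\Prob(\|W\|>\rho)\le\tfrac32(N+n)\,9^{2r}e^{-\rho^2/72}=\tfrac32(N+n)^{-K}.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:mean}}
The mean $c_p$ of $\chi_p$ increases with $p$ and is at most $\sqrt p$. So $T$ consists of one diagonal with entries in $[0,\sqrt N]$ and one with entries in $[0,\sqrt n]$, which gives $\|T\|\le L$. Moreover, $T_{i+1,j+1}\le T_{ij}$ for all $i,j\ge1$, if entries outside the matrix are read as zero.

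Pad the blocks with zeros to a common size and write $M_i=\sigma_ie_1e_1^\T+T_i$. Then $\|T_i\|\le L$, and
\[
T_1\ge T_2\ge\dots\ge T_r\ge0\quad\text{entrywise}.
\]
The operator norm is monotone on entrywise nonnegative matrices, because $|x^\T By|\le|x|^\T B|y|$ for such a matrix $B$. This proves (a). Part (b) is Weyl's inequality, since $\sigma_ie_1e_1^\T$ has rank one.

For (c), let $\theta=\sigma_{i+1}/\sigma_i\in[0,1]$. If $i<r$, then entrywise
\[
M_{i+1}\le\sigma_{i+1}e_1e_1^\T+T_i=\theta M_i+(1-\theta)T_i .
\]
Thus $\mu_{i+1}\le\theta\mu_i+(1-\theta)L$, which is also true for $i=r$. The right side is at least $L$, because $\mu_i\ge L$. Consequently
\[
\mu_i-\max\{\mu_{i+1},L\}\ge(1-\theta)(\mu_i-L)
\ge\frac{\delta_i}{\sigma_i}(\sigma_i-L)\ge\frac{\delta_i}2.\tag*{\qed}
\]

This completes the proof of Theorems~\ref{thm:main} and~\ref{thm:wang}.

\section{Proofs of Theorems~\ref{thm:simple} and~\ref{thm:entry}}\label{sec:further}

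We continue to work on the event $\|W\|\le\rho$.

\subsection{Proof of Theorem~\ref{thm:simple}}
Rescale so that $\tau=1$, and choose $C$ so that $\delta_k\ge40\rho$. If $\sigma_k\ge2(L+\rho)$, apply Theorem~\ref{thm:main}. Otherwise we show that the second term of the bound already dominates the trivial estimate $\tn{I_k}$. Put $\alpha=\tn{P_{U^\perp}E\wt V_k}$ and $\beta=\tn{P_{V^\perp}E^\T\wt U_k}$. By symmetry we may assume $N\ge n$.

From $40\rho\le\sigma_k<2(L+\rho)$ we get $\rho\le\sqrt N/9$, $\sigma_k\le5\sqrt N$ and $\|E\|\le L+\rho\le3\sqrt N$. Also $2r\le\rho^2$. By (F2), $\chi_p$ has variance at most $1$, so $c_p\ge\sqrt{p-1}$. Looking at the first $r$ columns of $F$, we see that all $r$ singular values of $P_{U^\perp}EV$ are at least $c_{N-2r+1}-\rho\ge\sqrt N/2$. Hence
\[
\tfrac12\sqrt N\,\tn{P_V\wt V_k}\le\tn{P_{U^\perp}EP_V\wt V_k}
\le\alpha+3\sqrt N\,\tn{P_{V^\perp}\wt V_k}.
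\]
The right-hand version of \eqref{eq:null} gives $\tn{P_{V^\perp}\wt V_k}\le2\beta/\sigma_k$. Therefore
\[
\tn{I_k}\le\tn{P_V\wt V_k}+\tn{P_{V^\perp}\wt V_k}\le(10\alpha+14\beta)/\sigma_k.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:entry}}
By \eqref{eq:mixing} and \eqref{eq:split}, inequality \eqref{eq:bilinear} follows once we show that
\begin{equation}\label{eq:goal}
|x^\T P_{U^\perp}\wt u_i|\le5\rho/\sigma_i
\quad\text{whenever }x\in\mathcal X\text{ and }\sigma_i\ge2(L+\rho).
\end{equation}
Then \eqref{eq:twoinf} follows by Cauchy--Schwarz. We may assume that $d=N-r$ is positive.

We first bound the length $p=\|P_{U^\perp}\wt u_i\|$. It is the norm of the coordinates of $O_1^\T\wt u_i$ beyond the $r$th. Let $q$ be the norm of the coordinates of $O_2^\T\wt v_i$ beyond the $2r$th. In the rows of $M$ beyond the $r$th, the lower diagonal has entries at most $\sqrt d$, and the upper diagonal meets only columns beyond the $2r$th. These columns in turn vanish in the first $r$ rows. The two singular vector equations for $M+W$ thus give
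\[
\wt\sigma_ip\le\sqrt d+Lq+\rho,\qquad \wt\sigma_iq\le Lp+\rho .
\]
By \eqref{eq:lower}, $\wt\sigma_i\ge2L$, so $Lq\le\wt\sigma_ip/4+\rho/2$. Hence $\wt\sigma_ip\le\frac43\sqrt d+2\rho$.

We next consider the direction, without conditioning on $W$. The singular values of $\wt A$ are almost surely simple, so $\wt u_i$ is determined up to sign. If an orthogonal matrix $O$ fixes $u_1,\dots,u_r$, then $O\wt A$ has the same law as $\wt A$. Averaging over $O$ shows that, up to sign, $P_{U^\perp}\wt u_i$ has the law of $p\,\omega$, where $\omega$ is uniform on the unit sphere of $U^\perp$ and independent of $p$. The spherical cap bound \cite[Lemma 2.2]{Ball} states that $\Prob(|x^\T\omega|>t/\sqrt d)\le2e^{-t^2/2}$. Take $t=\rho/4$, so that $t^2/2\ge(K+2)\log(N+n)$. There are at most $Nr\le(N+n)^2/4$ pairs $(x,i)$. Outside a further event of probability $\frac12(N+n)^{-K}$, all the pairs in \eqref{eq:goal} satisfy
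\[
\wt\sigma_i\,|x^\T P_{U^\perp}\wt u_i|
\le\Bigl(\tfrac43\sqrt d+2\rho\Bigr)\min\Bigl\{1,\frac{\rho}{4\sqrt d}\Bigr\}\le\tfrac73\rho .
\]
Since $\wt\sigma_i\ge\sigma_i/2$, this proves \eqref{eq:goal}.\qed

\end{document}
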